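\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\stitle}[1]{\vspace{1.5ex}\noindent{\bf #1}}
\newcommand{\eetitle}[1]{\vspace{0.8ex}\noindent{\em\underline{#1}}}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\DS}{\mathsf{DS}}
\newcommand{\Sky}{\mathsf{Sky}}
\newcommand{\opt}{\mathsf{opt}}

\begin{document}

\title{A Short Proof of the Approximation Theorem\\ for Skyline Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A skyline explanation interprets an output of a graph neural network (GNN) by at most $k$ subgraphs that trade off several explainability measures. The main theorem of Qiu, Che, Khan and Wu states that such explanations admit a $(\frac14,\epsilon)$-approximation relative to the subgraphs the algorithm verifies. Their argument goes through multi-objective shortest paths and online maximum coverage. This paper gives an elementary proof that uses no outside result.
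(1) We round the scores to obtain $\epsilon$-dominance, take $\lceil k/3\rceil$ greedy steps to obtain the factor $\frac14$, and stop verifying before the two selections can exceed $k$ subgraphs.
(2) We obtain a time bound that depends on neither $\epsilon$ nor the ranges of the measures.
(3) We show that some stopping rule is necessary: the claimed guarantee is unattainable by any algorithm that always verifies every onion-peeling candidate, as the original one does.
\end{abstract}

\section{Introduction}

An explanation of a GNN output is usually a subgraph of the input. It is judged by measures, such as fidelity and conciseness, that may disagree. Qiu et al.~\cite{qiu} therefore ask for at most $k$ explanatory subgraphs that do two jobs. They should match every verified subgraph up to a factor $1+\epsilon$ in all measures. They should also strictly dominate at least a quarter as many verified subgraphs as the best $k$ subgraphs do. Their main result \cite[Theorem~3]{qiu} says that an efficient algorithm achieves both.

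\begin{example}\label{ex:intro}
Let $\epsilon=1$, and let five subgraphs have the following scores, in units of $\frac1{16}$: $s_1=(8,3)$, $s_2=(12,2)$, $s_3=(15,1)$, $s_4=(10,2)$ and $s_5=(2,16)$. The set $\{s_1,s_5\}$ matches all five within a factor $2$, but strictly dominates none. The set $\{s_2\}$ dominates $s_4$, the only subgraph that can be dominated, but is far from $s_5$. The two jobs thus need different subgraphs, and the union $\{s_1,s_2,s_5\}$ does both.
\end{example}

Our proof follows this example. It does each job separately and controls the size of the union.

\stitle{Contributions.} We prove two results.

(1) \emph{A direct proof.} We prove \cite[Theorem~3]{qiu} for all $k$ and $\epsilon$ from three lemmas of a few lines each (Theorem~\ref{thm:main}). The proof needs no shortest-path reduction, dominance lattice, swapping rule or competitive analysis.

(2) \emph{A necessary correction.} The theorem asserts that an algorithm exists. The one proposed in \cite{qiu}, \textsf{ASX-OP}, does not have the asserted property as printed (Proposition~\ref{prop:stop}). We keep its candidates and its verifier, replace its selection step, and add a stopping rule.

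\stitle{Related Work.} Three lines of work are relevant.

\eetitle{Skyline explanations}. The problem and the onion-peeling generator are due to \cite{qiu}, whose argument is the only earlier one we know for the theorem. It sketches two reductions. One takes $\epsilon$-dominance from the approximation scheme of Tsaggouris and Zaroliagis~\cite{tz}. The other takes the factor $\frac14$ from the swapping algorithm of Ausiello et al.~\cite{aus}.

\eetitle{Approximate Pareto sets}. Geometric rounding is a standard tool; see Papadimitriou and Yannakakis~\cite{py}, and Laumanns et al.~\cite{ltdz} for streams. Our Lemma~\ref{lem:cover} rounds all coordinates but one, as in \cite{tz} and Herzel et al.~\cite[Theorem~1]{herzel}. The tension between fixing $\epsilon$ and fixing the output size is familiar in this literature~\cite{lau}.

\eetitle{Representative skylines}. Lin et al.~\cite{lin} select $k$ skyline points greedily to dominate many others. Our Lemma~\ref{lem:quarter} is a coarse form of the greedy analysis of Nemhauser, Wolsey and Fisher~\cite{nwf}. Both ingredients are therefore known, and we reprove them. What we add is their combination under one size bound, and the observation that verification already pays for computing them naively.

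\section{Graphs and GNN Explanation}\label{sec:pre}

\stitle{Explanatory Subgraphs.} Fix a graph $G$, a node $v_t$, and a deterministic GNN $\M$ with $L$ layers. Let $G^l(v_t)$ be the subgraph induced by the nodes within $l$ hops of $v_t$, and let $m=|G^L(v_t)|\ge1$ be the number of edges of $G^L(v_t)$. A connected, edge-induced, nonempty subgraph $x$ is \emph{explanatory} if $\M(v_t,x)=\M(v_t,G)$ or $\M(v_t,G\setminus x)\ne\M(v_t,G)$. A candidate \emph{passes verification} if it is explanatory.

\stitle{Measures.} Let $\Phi=\{\phi_1,\dots,\phi_d\}$ be the measures to be maximized, where $\phi_i$ has range $[\ell_i,u_i]\subseteq(0,1]$. Put $r_\Phi=\max_i u_i/\ell_i$. We write $x_i$ for $\phi_i(x)$, and $x\le y$ if $x_i\le y_i$ for all $i$. Distinct subgraphs may have equal scores.

\stitle{Onion Peeling.} The generator of \cite[Algorithm~1]{qiu} starts from $G^L(v_t)$. For $l=L,\dots,1$, it then lists $G^l(v_t)\setminus\{e\}$ for each edge $e$ of $G^l(v_t)$ outside $G^{l-1}(v_t)$. Each edge is used at most once, so there are \emph{at most $m+1$ candidates}.

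\stitle{Cost Model.} We follow the cost analysis of \cite{qiu}. The number $d$ is a constant, and arithmetic on scores, including rounded logarithms, has unit cost. Generating, verifying and scoring one candidate takes $O(Lm)$ time. Quality is measured on the set $\zeta'$ of candidates that pass verification, while in time bounds $|\zeta'|$ counts all candidates tested. Remark~(3) below removes this last convention.

\section{Skyline Explanations}

\subsection{Skyline Explanatory Query}

A query $\mathsf{SXQ}^k$ consists of $(G,\M,v_t,\Phi)$ and an integer $k\ge1$. Fix $\epsilon\in(0,1]$. We say that
\begin{itemize}
\item $y$ \emph{dominates} $x$, written $x\prec y$, if $x\le y$ and $x_i<y_i$ for some $i$;
\item $y$ \emph{$\epsilon$-dominates} $x$, written $x\preceq_\epsilon y$, if $x_i\le(1+\epsilon)y_i$ for all $i$ and $x_i\le y_i$ for some $i$.
\end{itemize}

Let $X$ be a finite set of explanatory subgraphs. Its \emph{skyline} $\Sky(X)$ consists of the members that no member of $X$ dominates. Every $x\in X$ has some $\hat x\in\Sky(X)$ with $x\le\hat x$: among the $y\in X$ with $x\le y$, take one with the largest coordinate sum.

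\subsection{Quality of Skyline Explanations}

A set $S\subseteq X$ \emph{covers} $X$ if each member of $X$ is $\epsilon$-dominated by a member of $S$. It is an \emph{$(X,\epsilon)$-explanation} if moreover $|S|\le k$. Put
\[
\D(y)=\{x\in X: x\prec y\},\qquad \D(S)=\bigcup_{y\in S}\D(y).
\]
The \emph{dominance power} of $S$ is $\DS(S)=|\D(S)|$. Let $\opt_k(X)$ be its maximum over all $S\subseteq X$ with $|S|\le k$.

An \emph{$(\alpha,\epsilon)$-approximation} for the evaluation problem $\mathsf{EVAL}(\mathsf{SXQ}^k)$ with respect to $X$ returns an $(X,\epsilon)$-explanation $S$ with $\DS(S)\ge\alpha\,\opt_k(X)$, in time polynomial in $|X|$, $|G|$ and $1/\epsilon$. Since $\opt_k$ ranges over all sets of size at most $k$, it is at least as large as each benchmark used in \cite{qiu}.

\subsection{Limits of Exhaustive Verification}

The main theorem takes $X$ to be the set that the algorithm verifies. One cannot instead require $X$ to contain all candidates.

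\begin{proposition}\label{prop:stop}
For all $k$ and $\epsilon$, there is a query with $L=1$ and $d=2$ whose onion-peeling candidates all pass verification and form a set $X$ with no $(X,\epsilon)$-explanation.
\end{proposition}

\begin{proof}
As in the hardness proof of \cite{qiu}, let $G$ be a star centered at $v_t$ and let $\M$ have constant output. Give the star edges $e_1,\dots,e_{k+1}$. The candidates are $G$ and the graphs $G\setminus\{e_i\}$, and all of them pass. Give $G\setminus\{e_i\}$ the score $q_i=(5^{-i},5^{i-k-1})$, and give every other subgraph the score $q_1$. For $i\ne j$, some coordinate of $q_i$ is at least $5>1+\epsilon$ times that of $q_j$. A cover must therefore contain a subgraph with each of the $k+1$ scores.
\end{proof}

On this query \textsf{ASX-OP} verifies every $G\setminus\{e_i\}$ and returns at most $k$ subgraphs. Hence \cite[Lemma~4]{qiu} is false as stated, and a correct algorithm must sometimes leave candidates untested.

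\section{Generating Skyline Explanations}

Define the \emph{column} of a subgraph $x$ as the integer vector
\[
\big(\lfloor\log_{1+\epsilon}(x_i/\ell_i)\rfloor\big)_{1\le i<d}.
\]
There are at most $N=(1+\lfloor\log_{1+\epsilon}r_\Phi\rfloor)^{d-1}$ columns. Let $w(X)$ be the number of columns that meet $\Sky(X)$.

\begin{theorem}\label{thm:main}
$\mathsf{EVAL}(\mathsf{SXQ}^k)$ has a $(\frac14,\epsilon)$-approximation with respect to the set $\zeta'$ of explanatory subgraphs that the algorithm verifies. It returns a $(\zeta',\epsilon)$-explanation contained in $\Sky(\zeta')$, in time $O(|\zeta'|L|G^L(v_t)|)$. It leaves an onion-peeling candidate untested only if $|\Sky(\zeta')|\ge k$ and $w(\zeta')\ge\lfloor 2k/3\rfloor$.
\end{theorem}

This implies \cite[Theorem~3]{qiu}, whose time bound has the additional term $|\zeta'|(\log\frac{r_\Phi}{\epsilon})^{|\Phi|}$. The last sentence of Theorem~\ref{thm:main} is an extra guarantee. It excludes the vacuous algorithm that verifies one subgraph and returns it.

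\stitle{Algorithm.} Algorithm~\ref{alg} selects a cover $C$ and a greedy set $T$ from the skyline. While verifying, it tracks an upper bound on the room they will need:
\[
p(X)=\min\{\,|\Sky(X)|,\ w(X)+\lceil k/3\rceil\,\}.
\]
The \emph{gain} of $y$ with respect to $T$ is $|\D(y)\setminus\D(T)|$.

\begin{algorithm}[ht]
\caption{Round, pick greedily, and take the union}\label{alg}
\begin{algorithmic}[1]
\State $X:=\emptyset$; $T:=\emptyset$
\While{$p(X)<k$ and an untested candidate remains}
  \State test the next candidate; add it to $X$ if it passes
\EndWhile
\State form $C$ by taking, in each column that meets $\Sky(X)$, one skyline member with the largest $d$-th score
\For{$\lceil k/3\rceil$ rounds, or until all gains are zero}
  \State add to $T$ a member of $\Sky(X)$ with the largest gain
\EndFor
\State \Return $C\cup T$ \Comment{$\zeta'$ is the final $X$}
\end{algorithmic}
\end{algorithm}

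\begin{example}
Run the algorithm on $s_1,\dots,s_5$ from Example~\ref{ex:intro}, with $k=3$ and ranges $[\frac1{16},1]$. The first four subgraphs share a column, so $p$ takes the values $1,2,2,2,3$. The algorithm selects $C=\{s_1,s_5\}$ and $T=\{s_2\}$.
\end{example}

\stitle{Explainability.} We check coverage, dominance power and size in turn.

\begin{lemma}\label{lem:cover}
$C$ covers $X$.
\end{lemma}

\begin{proof}
Given $x\in X$, let $z\in C$ be the member chosen in the column of $\hat x$. Then $x_i\le\hat x_i<(1+\epsilon)z_i$ for $i<d$, and $x_d\le\hat x_d\le z_d$. Thus $x\preceq_\epsilon z$.
\end{proof}

\begin{lemma}\label{lem:quarter}
$\DS(T)\ge\frac14\opt_k(X)$.
\end{lemma}

\begin{proof}
Let $\delta$ be the largest gain of a skyline member with respect to the final $T$. Since $\D(x)\subseteq\D(\hat x)$, every $x\in X$ has gain at most $\delta$. Any $k$ members therefore dominate at most $k\delta$ subgraphs outside $\D(T)$, so
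\begin{equation}\label{eq:gap}
\opt_k(X)\le\DS(T)+k\delta .
\end{equation}
If $\delta=0$, we are done. Otherwise all $\lceil k/3\rceil$ rounds were run. Gains never increase as $T$ grows, so each round gained at least $\delta$. Hence $k\delta\le3\,\DS(T)$, and \eqref{eq:gap} gives the claim.
\end{proof}

\begin{lemma}\label{lem:size}
$|C\cup T|\le p(X)\le k$.
\end{lemma}

\begin{proof}
The first inequality holds because $C\cup T\subseteq\Sky(X)$, $|C|=w(X)$ and $|T|\le\lceil k/3\rceil$. For the second, note that $\Sky(X\cup\{x\})\subseteq\Sky(X)\cup\{x\}$. An insertion thus raises $|\Sky(X)|$ and $w(X)$, and hence $p(X)$, by at most one. Insertions occur only when $p(X)\le k-1$.
\end{proof}

\stitle{Time Cost.} Let $n\le m+1$ be the number of candidates tested. Generating, verifying and scoring them takes $O(nLm)$ time. Everything else takes $O(n^2)=O(nm)$ time:
\begin{itemize}
\item After each insertion, $O(n)$ steps update the skyline and a list of columns with their numbers of skyline members. This gives $p(X)$. The set $C$ takes one scan per listed column.
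\item To compute $T$, compare all pairs once and store each gain in a counter. When a subgraph first enters $\D(T)$, decrement the counters of its at most $n$ dominators. There are at most $n$ rounds, and each takes $O(n)$ further steps.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Enlarging a set preserves coverage and cannot lower $\DS$. By Lemmas~\ref{lem:cover}--\ref{lem:size}, the set $C\cup T\subseteq\Sky(\zeta')$ is therefore a $(\zeta',\epsilon)$-explanation with dominance power at least $\frac14\opt_k(\zeta')$. The time was bounded above. A candidate is left untested only if $p(\zeta')=k$, which forces $|\Sky(\zeta')|\ge k$ and $w(\zeta')\ge k-\lceil k/3\rceil=\lfloor2k/3\rfloor$.
\end{proof}

\stitle{Remarks.}
(1) \emph{All candidates.} If $\lfloor2k/3\rfloor>N$, the algorithm tests every candidate. Moreover, Lemmas~\ref{lem:cover} and~\ref{lem:quarter} hold for any finite $X$. So even on a set prescribed in advance, $T$ achieves the factor $\frac14$ for every $k$, and $C\cup T$ achieves both guarantees whenever $w(X)\le\lfloor2k/3\rfloor$. Appendix~\ref{app:room} shows that $\frac23$ cannot be replaced here by a constant above $\frac34$.

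(2) \emph{Other generators.} The three lemmas hold for any generator, and the loop may be interrupted at any time. Only the time analysis uses $n\le m+1$. Appendix~\ref{app:long} extends the time bound to polynomially many candidates.

(3) \emph{Failed candidates.} To charge the time only to candidates that pass, also leave the loop once failures outnumber passes. Then $n\le2|X|+1$. Here $|X|\ge1$, because $G^L(v_t)$ passes under the locality assumption of \cite{qiu}. All assertions of \cite[Theorem~3]{qiu} thus hold under this reading too.

\section{Conclusion}

The $(\frac14,\epsilon)$-approximation theorem for skyline explanations follows from rounding, one greedy inequality and a size count. The constant arises as $4=1+3$, from spending a third of the budget on dominance power. The original algorithm lacks a stopping rule, without which the verified subgraphs may have no $\epsilon$-explanation of size $k$.

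\begin{thebibliography}{99}
\bibitem{qiu} D. Qiu, H. Che, A. Khan, and Y. Wu, ``Interpreting graph inference with skyline explanations,'' arXiv:2505.07635, 2025.
\bibitem{tz} G. Tsaggouris and C. Zaroliagis, ``Multiobjective optimization: Improved FPTAS for shortest paths and non-linear objectives with applications,'' \emph{Theory Comput. Syst.}, vol.~45, 2009.
\bibitem{aus} G. Ausiello, N. Boria, A. Giannakos, G. Lucarelli, and V. Th. Paschos, ``Online maximum $k$-coverage,'' \emph{Discrete Appl. Math.}, vol.~160, 2012.
\bibitem{py} C. H. Papadimitriou and M. Yannakakis, ``On the approximability of trade-offs and optimal access of web sources,'' in \emph{FOCS}, 2000.
\bibitem{ltdz} M. Laumanns, L. Thiele, K. Deb, and E. Zitzler, ``Combining convergence and diversity in evolutionary multiobjective optimization,'' \emph{Evol. Comput.}, vol.~10, 2002.
\bibitem{herzel} A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, and D. Vanderpooten, ``One-exact approximate Pareto sets,'' arXiv:1908.10561, 2019.
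\bibitem{lau} M. Laumanns, ``Stochastic convergence of random search to fixed size Pareto set approximations,'' arXiv:0711.2949, 2007.
\bibitem{lin} X. Lin, Y. Yuan, Q. Zhang, and Y. Zhang, ``Selecting stars: The $k$ most representative skyline operator,'' in \emph{ICDE}, 2007.
\bibitem{nwf} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Math. Program.}, vol.~14, 1978.
\bibitem{wl} D. E. Willard and G. S. Lueker, ``Adding range restriction capability to dynamic data structures,'' \emph{J. ACM}, vol.~32, 1985.
\bibitem{bv} A. Badanidiyuru and J. Vondr\'ak, ``Fast algorithms for maximizing submodular functions,'' in \emph{SODA}, 2014.
\end{thebibliography}

\appendices

\section{Room for Dominance Power}\label{app:room}

Neither appendix is used in the proof of Theorem~\ref{thm:main}. We first show that the two guarantees can conflict even when a cover of size $k$ exists.

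\begin{proposition}
For $2\le c\le k$, there is a query whose candidate set $X$ has a cover of size $c$ and $w(X)\le c+1$, while $\opt_k(X)=k$ and every $(X,\epsilon)$-explanation $S$ has $\DS(S)\le k-c+1$. The factor $\frac14$ is thus unattainable on $X$ if $c>\frac34k+1$.
\end{proposition}

\begin{proof}
Use the construction of Proposition~\ref{prop:stop} with $c-1+2k$ edges and the following scores. Keep $q_1,\dots,q_{c-1}$, and treat each as a group. Put $\theta=(1+\epsilon)^{-1/(2k+1)}$ and write $q_c=(\beta,\gamma)$. The last group consists of
\[
a_i=(\theta^{2i}\beta,\ \theta^{2k-2i}\gamma),\qquad b_i=\theta a_i\qquad(1\le i\le k).
\]
These scores lie between $q_c/(1+\epsilon)$ and $q_c$, so they meet at most two columns. They are all $\epsilon$-dominated by $a_1$, which has the largest first coordinate among them. Hence $\{q_1,\dots,q_{c-1},a_1\}$ is a cover and $w(X)\le c+1$.

Since $5>(1+\epsilon)^2$, there is no $\epsilon$-dominance between groups, and so no dominance either. For $i<j$, both $a_i$ and $b_i$ have a larger first and a smaller second coordinate than both $a_j$ and $b_j$. The only dominance relations are therefore $b_i\prec a_i$, and $\opt_k(X)=k$. A cover meets every group, so one of size at most $k$ contains at most $k-c+1$ of the $a_i$.
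\end{proof}

\section{Longer Candidate Streams}\label{app:long}

Peeling with edge prioritization, as in \cite[Example~4]{qiu}, can test $O(m^2)$ candidates. The same time bound is available there.

\begin{proposition}
Theorem~\ref{thm:main} holds for any generator with $m^{O(1)}$ candidates, under the cost model of Section~\ref{sec:pre}.
\end{proposition}

\begin{proof}
We use dynamic range trees~\cite{wl}. For fixed $d$ and up to $n$ points of $\mathbb R^d$, they support insertion, deletion and counting in an axis-parallel box in amortized time $\log^{O(1)}n$. They list the $t$ points of a box in time $(t+1)\log^{O(1)}n$. The vectors dominating a given $x$ form $d$ disjoint boxes, according to the first coordinate in which they differ from $x$. So do the vectors that $x$ dominates.

Store $\Sky(X)$ in a range tree and its column counts in a balanced search tree. If a new subgraph has no dominator in the range tree, delete the members it dominates and insert it. Each subgraph is deleted at most once, so maintaining $p(X)$ takes $n\log^{O(1)}n$ time in total. Sorting by column gives $C$.

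Store $X\setminus\D(T)$ in a second range tree, so that a gain takes $d$ counting queries. Build $T$ by the decreasing thresholds of \cite{bv}. For $\tau=n,\,0.9n,\,0.9^2n,\dots$, ending with the first $\tau\le1$, sweep the skyline and pick each member whose current gain is at least $\tau$. Stop after $\lceil k/3\rceil$ picks. This also takes $n\log^{O(1)}n$ time, which is $O(nm)$ as $n\le m^{O(1)}$.

During a sweep all gains are at most $\tau/0.9$, so each pick has at least $0.9$ times the largest gain. Inequality~\eqref{eq:gap} holds for every $T$, with $\delta$ the current largest gain. Each pick therefore multiplies $\opt_k(X)-\DS(T)$ by at most $1-0.9/k$. After $\lceil k/3\rceil$ picks,
\[
\DS(T)\ge(1-e^{-0.3})\,\opt_k(X)\ge\tfrac14\,\opt_k(X).
\]
If the sweeps end sooner, all gains are zero and \eqref{eq:gap} gives $\DS(T)=\opt_k(X)$. Lemmas~\ref{lem:cover} and~\ref{lem:size} are unchanged.
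\end{proof}

\end{document}
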